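\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rmrk}{Remark}
\newcommand{\step}[1]{\medskip\noindent\underline{\it #1:}\ }

\title{A short proof of consistency of predictive recursion\\ for dependent observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive recursion is a stochastic approximation algorithm for estimating a mixing distribution. Guha and Roy \cite{GR} showed that it is strongly consistent for weakly dependent observations, by splitting the sample into infinitely many interlaced subsequences and analyzing a martingale along each. We give a short, self-contained proof that uses no martingales and no splitting of the sample. The logarithm of the fitted marginal is written as the sum of its increments, and the dependence condition is applied to each increment separately. The proof covers finite and compact supports at once, and it does not need the earlier assumptions on products and higher moments of likelihood ratios. It also extends to misspecified supports and to $M$-dependent processes.
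\end{abstract}

\section{Introduction}

A stochastic approximation algorithm, in the sense of Robbins and Monro \cite{RM}, corrects its estimate by a small step after each new observation. The step sizes $w_i$ have an infinite sum and a finite sum of squares. The predictive recursion (PR) of Newton and Zhang \cite{NZ} applies this principle to mixture models.

Let $p(x|\theta)$, $\theta\in\Theta$, be probability densities with respect to a $\sigma$-finite measure $\nu$ on $\chi$. For a distribution $G$ on $\Theta$ write
\[
m_G(x)=\int_\Theta p(x|\theta)\,dG(\theta).
\]
The observations $X_1,X_2,\dots$ share the marginal density $m=m_F$, and $F$ is to be estimated. Given an initial distribution $F_0$ and weights $w_i\in(0,1]$, PR computes
\begin{equation}\label{pr}
dF_i(\theta)=\Big(1-w_i+w_i\frac{p(X_i|\theta)}{m_{i-1}(X_i)}\Big)\,dF_{i-1}(\theta),
\qquad m_i=m_{F_i}.
\end{equation}

For independent data, Ghosh and Tokdar \cite{GT} and Tokdar, Martin and Ghosh \cite{TMG} proved that $F_n\to F$ almost surely, and Martin and Tokdar \cite{MT} treated misspecified models. Guha and Roy \cite{GR} replaced independence by the geometric decay of a $\chi^2$ measure of dependence. Their consistency theorem, stated as Theorem 3.1 of \cite{GR} for finite $\Theta$ and Theorem 3.2 for compact $\Theta$, is the subject of this article. We know of no other proof of it.

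Our overall plan is borrowed from work on gradient methods with dependent data, for example Duchi et al.\ \cite{DAJJ} and, recently, Fort, Juditsky and Liang \cite{FJL}. The closest such work is that of Sun, Sun and Yin \cite{SSY}, who bound a weighted sum of expected errors and then use the slow movement of the iterates to obtain convergence. These papers, like \cite{GR}, compare the current iterate with a delayed one and must tune the delay. We avoid that by summing over all past increments, an elementary relative of the Poisson equation method \cite{BMP}.

Section 2 recalls the earlier proofs and derives two deterministic inequalities. Section 3 proves consistency and then turns to misspecification and an example. Section 4 deals with $M$-dependent sequences. Two short auxiliary proofs are in the Appendix.

\section{Preliminaries and the earlier proofs}

Let $KL$ denote Kullback--Leibler divergence, and put
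\[
K_n=KL(F,F_n),\qquad L(G)=\int m\log\frac{m}{m_G}\,d\nu,\qquad K_n^*=L(F_n).
\]
In \cite{TMG}, each of $K_n$ and $K_n^*$ is decomposed into a martingale, a drift and a remainder. The first decomposition gives $\liminf K_n^*=0$, and the second shows that $K_n^*$ converges. Guha and Roy carry out these decompositions along subsequences with growing gaps. They must then control infinitely many martingales simultaneously, and expand a product of likelihood ratios across every gap.

We need only two inequalities, in which the law of the data plays no part. Define
\[
A(x)=\sup_{\theta,\theta'\in\Theta}\frac{p(x|\theta)}{p(x|\theta')}\ \ge 1,
\]
a ratio with zero denominator being read as $\infty$. Our conditions will make $A$ finite outside an $m$-null set, which we ignore. The ratio of any two mixtures over $\Theta$ lies between $1/A$ and $A$.

For $0\le w\le1$ and $1/A\le r\le A$,
\begin{equation}\label{elem}
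|\log(1-w+wr)|\le wA,\qquad \log(1-w+wr)\ge w(r-1)-w^2A^2 .
\end{equation}
The first bound holds because the logarithm lies between $w\log r$ and $w(r-1)$. For the second, take $t=w(r-1)$ in $\log(1+t)\ge t-t^2/(1+t)$, and note that $1+t\ge\min(1,r)$ and $(r-1)^2\le A^2\min(1,r)$.

By \eqref{pr}, $m_k=(1-w_k)m_{k-1}+w_kh_k$, where $h_k$ is again a mixture over $\Theta$. The first bound in \eqref{elem} therefore gives
\begin{equation}\label{slow}
|\log m_k(x)-\log m_{k-1}(x)|\le w_kA(x).
\end{equation}
The right side does not involve the observations, and this is why no products will appear.

Next let $KL(G,F_{i-1})<\infty$ and put $r(\theta)=p(X_i|\theta)/m_{i-1}(X_i)$. By \eqref{pr},
$KL(G,F_{i-1})-KL(G,F_i)=\int\log(1-w_i+w_ir)\,dG$.
The second bound in \eqref{elem}, followed by $\int r\,dG-1\ge\log\int r\,dG$, gives
\begin{equation}\label{onestep}
w_i\log\frac{m_G(X_i)}{m_{i-1}(X_i)}\le KL(G,F_{i-1})-KL(G,F_i)+w_i^2A(X_i)^2 .
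\end{equation}
This is a one-sided form of the expansion of $K_n$ in \cite{TMG}. Similar inequalities underlie the regret bounds of Orseau, Lattimore and Legg \cite{OLL} for the same update.

From \eqref{slow} and \eqref{onestep} we obtain the following.
\begin{enumerate}
\item A single proof of Theorems 3.1 and 3.2 of \cite{GR}, without their conditions B2 and B2$'$.
\item Convergence under misspecification, with no assumption that $K_0$ is finite or that the best mixing distribution is unique.
\item The $M$-dependent case, with no separate argument.
\end{enumerate}

\section{Main results}

We begin with those assumptions of \cite{GR} that we use, keeping their labels. The set $\Theta$ is a compact subset of a Euclidean space, possibly finite. The kernel is defined on a set $\widehat\Theta\supset\Theta$, and a finite set $\Theta_H\subset\widehat\Theta$ and a compact set $\chi_c\subset\chi$ are given.
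\begin{itemize}
\item[] B1. $w_i\downarrow0$ and $w_i\sim i^{-\alpha}$, where $1/2<\alpha\le1$.
\item[] B3. $\int\{p(x|\theta_1)/p(x|\theta_2)\}^2p(x|\theta_3)\,d\nu(x)\le B<\infty$ for all $\theta_1,\theta_2,\theta_3\in\widehat\Theta$.
\item[] B4. For every $x$, $p(x|\theta)$ is a bounded continuous function of $\theta$.
\item[] C1. For some constant $c_u$, $A(x)\le c_u\max_{\theta,\theta'\in\Theta_H}p(x|\theta)/p(x|\theta')$ whenever $x\notin\chi_c$.
\item[] C2, C3. $0<a\le p(x|\theta)\le b<\infty$ on $\chi_c\times\Theta$.
\end{itemize}
With $m(\cdot|X_{1:k})$ the conditional density of $X_{k+n}$ given $X_{1:k}=(X_1,\dots,X_k)$, their dependence condition is
\begin{equation}\label{dep}
\sup_k E\int\Big(\frac{m(x|X_{1:k})}{m(x)}-1\Big)^2m(x)\,d\nu(x)\le c_0^2\rho^{2n},\qquad n\ge1,
\end{equation}
for some $c_0>0$ and $0<\rho<1$.

The proof works under the following weaker conditions.
\begin{itemize}
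\item[] H1. $\sum_i w_i=\infty$ and $W=\sum_i w_i^2<\infty$.
\item[] H2. $\Theta$ is compact, $p(x|\theta)$ is continuous in $\theta$, and $\|A\|^2=\int A^2m\,d\nu<\infty$.
\item[] H3. There are constants $\beta_n$, with $\beta=\sum_{n\ge1}\beta_n<\infty$, such that
\[
\Big|E\Big[g(X_{k+n})-\int g\,m\,d\nu\Big]\Big|\le\beta_n
\]
for all $k,n\ge1$ and all jointly measurable $g(x)=g(X_{1:k},x)$ with $|g(x)|\le A(x)$.
\end{itemize}

\begin{proposition}\label{prop}
Let $m=m_F$ for a distribution $F$ on $\widehat\Theta$. Then {\rm B1, B3, B4, C1--C3} and \eqref{dep} imply {\rm H1--H3}.
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

We call $F$ \emph{identifiable} if it is the only distribution $G$ on $\Theta$ with $m_G=m$ almost everywhere.

\begin{thm}\label{main}
Let each $X_i$ have density $m=m_F$, where $F$ is a distribution on $\Theta$. Assume {\rm H1--H3} and $K_0<\infty$. Then
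\begin{equation}\label{bound}
\sum_{i\ge1}w_i\,EK_{i-1}^*\le K_0+(\|A\|^2+\beta)W,
\end{equation}
and $K_n^*\to0$ almost surely. If $F$ is identifiable, then $F_n\to F$ weakly almost surely. For finite $\Theta$ this means that the mixing densities converge at every point.
\end{thm}

\begin{proof}
Put $g_k=\log(m/m_k)$, a function of $X_{1:k}$ and $x$. Then $K_k^*=\int g_km\,d\nu$. Also $|g_k|\le\log A$, so all expectations below are finite, and $|g_k-g_{k-1}|\le w_kA$ by \eqref{slow}.

\step{Summing the one-step inequality}
Take $G=F$ in \eqref{onestep}, sum over $i\le n$ and take expectations. Since $K_n\ge0$,
\begin{equation}\label{regret}
\sum_{i=1}^n w_i\,Eg_{i-1}(X_i)\le K_0+\|A\|^2W .
\end{equation}

\step{Accounting for the dependence}
Write
\[
g_{i-1}=g_0+\sum_{k=1}^{i-1}(g_k-g_{k-1}).
\]
The function $g_0$ is not random, so $Eg_0(X_i)=\int g_0m\,d\nu$. Condition H3 applies to $(g_k-g_{k-1})/w_k$ at lag $i-k$. Hence
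\begin{equation}\label{bias}
\sum_{i\ge1}w_i\Big|E\Big[g_{i-1}(X_i)-\int g_{i-1}m\,d\nu\Big]\Big|
\le\sum_{1\le k<i}w_iw_k\beta_{i-k}
=\sum_{l\ge1}\beta_l\sum_{k\ge1}w_kw_{k+l}\le\beta W,
\end{equation}
by the Cauchy--Schwarz inequality. Together, \eqref{regret} and \eqref{bias} give \eqref{bound}.

\step{Passing to the limit}
By \eqref{bound}, $\sum_i w_iK_{i-1}^*<\infty$ almost surely. By \eqref{slow}, $|K_i^*-K_{i-1}^*|\le\|A\|w_i$. These two facts force $K_n^*\to0$ (Lemma \ref{seq} in the Appendix).

Finally, $L$ is weakly continuous. Indeed, $G_j\to G$ weakly implies $m_{G_j}\to m_G$ pointwise, and $|\log(m_{G_j}/m_G)|\le\log A$ permits dominated convergence. On the event $K_n^*\to0$, every weak limit point $G$ of $(F_n)$ thus has $L(G)=0$. So $m_G=m$, and $G=F$ by identifiability. As $\Theta$ is compact, $F_n\to F$ weakly.
\end{proof}

\begin{rmrk}
By Proposition \ref{prop}, Theorem \ref{main} contains Theorems 3.1 and 3.2 of \cite{GR}. Finiteness of $K_0$ is a standing assumption there (see their Section 2). It is automatic when $F_0$ and $F$ have the same finite support, and Theorem \ref{mis} below removes it altogether. Identifiability is left implicit in their two statements, but it is used at the end of both proofs. It cannot be dropped: if the kernel does not depend on $\theta$, then $F_n=F_0$ for all $n$.
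\end{rmrk}

\begin{rmrk}
For finite $\Theta$, Guha and Roy also assume a bound B2 on the moments of arbitrarily long products of likelihood ratios. For compact $\Theta$ they assume instead B2$'$, that the $j$th moment of each ratio is at most $b_3^j$ for all $j$, which forces the ratios to be bounded. We use neither.
\end{rmrk}

\subsection{Misspecification of support}

The proof of the consistency theorem is complete, and what follows is an extension. Now $\Theta$ denotes the support of $F_0$, and $m$ need not be a mixture over $\Theta$. We repeat the argument, but let the distribution $G$ in \eqref{onestep} move toward the current iterate whenever the iterate fits better. Comparison points built from past iterates were used for subgradient methods by Zamani and Glineur \cite{ZG}.

\begin{thm}\label{mis}
Let each $X_i$ have density $m$, and let $F_0$ have support $\Theta$. Assume {\rm H1--H3} and $K_0^*<\infty$. Then, almost surely,
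\[
K_n^*\to\tilde k=\min_G L(G),
\]
the minimum being over all distributions on $\Theta$. If the minimizer is unique, $F_n$ converges weakly to it almost surely.
\end{thm}

\begin{proof}
Since $|L(G)-K_0^*|\le\int m\log A\,d\nu$, the convex function $L$ is finite. As before it is weakly continuous, so it attains its minimum.

Fix $G_0$ with $KL(G_0,F_0)<\infty$, and define recursively
\[
u_{i-1}=L(F_{i-1})-L(G_{i-1}),\qquad
G_i=\begin{cases}(1-w_i)G_{i-1}+w_iF_{i-1}&\text{if }u_{i-1}<0,\\ G_{i-1}&\text{otherwise.}\end{cases}
\]
With $u^-=\max(-u,0)$, convexity gives $L(G_i)\le L(G_{i-1})-w_iu_{i-1}^-$. Since $L\ge0$,
\begin{equation}\label{neg}
L(G_n)\le L(G_0),\qquad \sum_i w_iu_{i-1}^-\le L(G_0).
\end{equation}
Convexity also gives $KL(G_i,F_{i-1})\le KL(G_{i-1},F_{i-1})$, while $|\log(m_{G_i}/m_{G_{i-1}})|\le w_iA$ by \eqref{elem}. Put $g_k=\log(m_{G_k}/m_k)$. Then \eqref{onestep} with $G=G_i$ yields
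\[
w_ig_{i-1}(X_i)\le KL(G_{i-1},F_{i-1})-KL(G_i,F_i)+2w_i^2A(X_i)^2 .
\]
Here $g_k$ depends only on $X_{1:k}$ and $x$, $\int g_km\,d\nu=u_k$, and $|g_k-g_{k-1}|\le2w_kA$. So \eqref{bias} holds with $2\beta W$ on the right, and for every $n$
\[
\sum_{i=1}^n w_i\,Eu_{i-1}\le KL(G_0,F_0)+2(\|A\|^2+\beta)W .
\]
As $|u|=u+2u^-$, \eqref{neg} now shows that $\sum_iw_iE|u_{i-1}|<\infty$. Lemma \ref{seq}, with $c=2\|A\|$, gives $u_n\to0$ almost surely. Hence $\limsup K_n^*\le L(G_0)$ almost surely.

Condition $F_0$ on a small ball about any $\theta\in\Theta$. The result is weakly close to the point mass at $\theta$, and it has a bounded density with respect to $F_0$. Finite mixtures of such distributions are therefore weakly dense, and each is an admissible $G_0$. Choosing a sequence of them with $L(G_0)\to\tilde k$ proves $K_n^*\to\tilde k$. The last assertion follows from continuity and compactness, as in Theorem \ref{main}.
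\end{proof}

With C1--C3 read on the support of $F_0$, as the proof in \cite{GR} requires, this contains their Theorem 3.3. If $m=m_F$ with $F$ on $\Theta$, then $K_0^*\le\int m\log A\,d\nu<\infty$ and $\tilde k=0$. So the convergence statements of Theorem \ref{main} hold for every $F_0$ with support $\Theta$, even when $K_0=\infty$.

\subsection{An example}

\noindent{\it Normal location mixtures with autoregressive errors.}
Let $X_i=\theta_i+Z_i$, where the $\theta_i$ are drawn independently from any distribution $F$ on $\Theta=[-c,c]$. Let $(Z_i)$ be an independent stationary Gaussian AR(1) process with unit variance and coefficient $\phi$, $|\phi|<1$. Then $A(x)\le\exp(2c|x|+c^2/2)$, so H2 holds. Characteristic functions show that $F$ is identifiable.

The expectation in \eqref{dep} is the $\chi^2$ divergence of the joint law of $X_{1:k}$ and $X_{k+n}$ from the product of their laws. By data processing and the Markov property, it is at most the corresponding divergence for $Z_k$ and $Z_{k+n}$, which is $\phi^{2n}/(1-\phi^{2n})$. So \eqref{dep} holds, and H3 follows as in the proof of Proposition \ref{prop}. By Theorem \ref{mis}, PR with uniform $F_0$ and weights satisfying H1 is strongly consistent. This covers Examples 2 and 3 of \cite{GR}. Condition B2$'$ fails in both, and in the latter $F$ has an atom, so that $K_0=\infty$.

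\section{$M$-dependent processes}

Suppose that $X_{k+n}$ is independent of $X_{1:k}$ whenever $n>M$. Under H2, condition H3 then holds with $\beta_n=2\|A\|$ for $n\le M$ and $\beta_n=0$ for $n>M$. This proves the following.

\begin{thm}
For an $M$-dependent sequence, Theorems \ref{main} and \ref{mis} hold with {\rm H3} omitted and $\beta=2M\|A\|$.
\end{thm}

The corresponding Theorems 4.1 and 4.2 of \cite{GR} have a separate proof and assume likelihood ratio moments of order $4(M+1)$. Here second moments suffice for every $M$.

\section{Discussion}

In this proof the entire cost of dependence is the term $\beta W$ in \eqref{bound}. Geometric decay in \eqref{dep} is not needed, and $c_0\rho^n$ may be replaced by any summable sequence.

By convexity, \eqref{bound} also gives a rate for the averaged estimator $\bar F_n=\sum_{i\le n}w_iF_{i-1}/\sum_{i\le n}w_i$, namely $EL(\bar F_n)=O(n^{\alpha-1})$ under B1 with $\alpha<1$. The almost sure rates for $F_n$ itself in Theorems 3.4 and 4.3 of \cite{GR} are separate results, which assume $\alpha>3/4$, and we have not reproved them.

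\appendix
\section{Appendix}

The following lemma is known; see Alber, Iusem and Solodov \cite{AIS} or Lemma 2 of \cite{SSY}. Square summable weights allow a very short proof.

\begin{lemma}\label{seq}
Assume {\rm H1}. If real numbers $u_i$ satisfy $\sum_iw_i|u_{i-1}|<\infty$ and $|u_i-u_{i-1}|\le cw_i$, then $u_i\to0$.
\end{lemma}
\begin{proof}
The bound $|u_i^2-u_{i-1}^2|\le2cw_i|u_{i-1}|+c^2w_i^2$ is summable, so $|u_i|$ converges. The limit is zero because $\sum_iw_i=\infty$ and $\sum_iw_i|u_{i-1}|<\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}
\begin{proof}
B1 implies H1. By C1--C3,
\[
A(x)\le\frac ba+c_u\sum_{\theta,\theta'\in\Theta_H}\frac{p(x|\theta)}{p(x|\theta')}.
\]
Integrating B3 against $dF(\theta_3)$ shows that each of these finitely many ratios is square integrable under $m$. With B4 this gives H2. For $g$ as in H3, condition on $X_{1:k}$ and apply the Cauchy--Schwarz inequality and \eqref{dep}:
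\[
\Big|E\Big[g(X_{k+n})-\int g\,m\,d\nu\Big]\Big|
=\Big|E\int g(x)\Big(\frac{m(x|X_{1:k})}{m(x)}-1\Big)m(x)\,d\nu(x)\Big|
\le\|A\|c_0\rho^n .
\]
So H3 holds with $\beta_n=\|A\|c_0\rho^n$.
\end{proof}

\end{document}
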